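\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[boxed,ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Tight enclosures of bounded reachability probabilities for diffuse hybrid systems with nondeterministic parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give an algorithm that encloses the set of bounded reachability probabilities of a hybrid system with random and nondeterministic parameters. We consider systems with computable Lipschitz ODEs, urgent jumps, and polynomial guards, resets and unsafe conditions. The enclosures are always sound, and they become arbitrarily tight when the system is {\em diffuse}. For this it suffices that, near the switching surfaces, the monitored variables spend expected time $o(\sqrt a)$ in sets of volume $a$, uniformly in the nondeterministic parameters. We assume neither robustness of the reachability formulae nor continuity of the probability. The threshold is sharp: with $O(\sqrt a)$ the probability can be noncomputable, even for a smooth ODE with one uniform parameter. In particular, the unconditional precision guarantee stated by Shmarov and Zuliani for systems without nondeterminism does not hold. Given a bound $O(a^\alpha)$ with fixed $\alpha>1/2$, bounded parameter densities and polynomial-space computable data, our algorithm runs in polynomial space, and the problem is PSPACE-hard.
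\end{abstract}

\section{Introduction}

A digital controller acting on a physical plant is naturally modelled as a hybrid system, in which differential equations alternate with discrete jumps. The data of such a model are seldom known exactly. Some quantities come with a probability distribution, while for others we only have a range. To assess safety we then need the {\em set} of probabilities of reaching an unsafe region, one for each choice of the nondeterministic quantities. We study this set for executions with at most $k$ jumps.

Shmarov and Zuliani \cite{SZ} attack the problem by combining validated integration with $\delta$-complete decision procedures \cite{GAC}. Their main theorem has two parts. The first provides an interval containing all the reachability probabilities. The second asserts that, if there are no nondeterministic parameters, the interval can be made shorter than any given $\epsilon$. With nondeterministic parameters no accuracy is promised, and the answer may be $[0,1]$.

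The obstacle to accuracy is grazing. A numerical method cannot tell whether a trajectory touches a surface or narrowly misses it, and such trajectories may carry positive probability. We determine how spread out the state must be to exclude this. Call the clock and the variables that the guards and unsafe conditions read, directly or through resets, {\em monitored}. Roughly, let $\kappa(a)$ be the largest expected time that they spend in a set of volume $a$ near the switching surfaces. The system is {\em diffuse} if $\liminf_{a\to0}\kappa(a)/\sqrt a=0$. This holds, for example, when the initial state and every reset carry additive noise with a bounded density, however small its amplitude. It also holds for noiseless jumps that do not collapse volume, if the initial state has a bounded density.

For systems with computable Lipschitz ODEs, urgent jumps, and polynomial guards, resets and unsafe conditions, our contributions are as follows:
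\begin{itemize}
\item we give an algorithm that is always sound and, for diffuse systems, approximates {\em the whole set} of reachability probabilities within any $\epsilon$, in the presence of continuous random, discrete random and nondeterministic parameters (Theorem~\ref{thm:main});
\item we show that it needs only polynomial space under a quantitative form of diffuseness, for polynomial-space computable data, and we give a matching lower bound (Theorem~\ref{thm:space});
\item for every $c>0$ we construct a system with $\kappa(a)\le c\sqrt a$ whose reachability probability is not computable (Theorem~\ref{thm:sharp}).
\end{itemize}
Our class of systems is narrower than that of \cite{SZ}. The last result shows that some restriction is unavoidable, since it is a counterexample to the second part of their theorem.

\paragraph{{\bf Related Work.}}
Later versions of the method of \cite{SZ} also subdivide the nondeterministic parameters \cite{SZ16,Shm}. To our knowledge, the precision guarantees in this line of work require robust formulae and a probability that depends continuously on those parameters. Section~\ref{sec:ex} gives diffuse systems that violate these requirements. Abstraction methods for stochastic hybrid systems give safe upper bounds on reachability probabilities \cite{FHH}.

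For non-probabilistic systems, Fr\"anzle \cite{Fra} and Ratschan \cite{Rat} obtain terminating procedures under robustness assumptions. Abou El Wafa and Platzer \cite{AP} prove completeness for a syntactically robust class of reachability properties. The stability of transversal executions is a classical idea \cite{Tav}, and Kim, Mitra and Kumar \cite{KMK} compute reach sets by assuming transversality. We prove that transversality holds with high probability, and our algorithm certifies it.

Excluding tangencies by a density bound goes back to Bulinskaya \cite{Bul}; see also \cite{Lea}. We need a quantitative version for possibly singular algebraic hypersurfaces, uniform in their coefficients. We obtain it from the tube estimate of Basu and Lerario \cite{BL} and a subdivision by the size of derivatives, in the manner of Yomdin and Gromov \cite{YC}. Our noncomputable probability uses Specker's encoding of the halting problem \cite{Spe}. The complexity bounds rest on \cite{Ren} and \cite{KORZ}.

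\section{Probabilistic Bounded Reachability}

We first fix the class of models.

\begin{definition}\label{def:hs}
A hybrid system with jump bound $k$ is given by:
\begin{itemize}
\item a finite set $Q$ of modes and a compact rational box $Z$ of nondeterministic parameters $z$;
\item independent random parameters $q_0\in Q$ and $w_0,\dots,w_k\in[0,1]^d$, where $q_0$ has rational probabilities, $w=(w_0,\dots,w_k)$ has a density, and the probabilities of rational boxes are computable;
\item a box $X=[0,T]\times[-\rho,\rho]^n$ of states $u=(t,x)$, where $t$ is a clock;
\item for each mode, an ODE $\dot t=1$, $\dot x=f_q(t,x)$, where $f_q:\R^{1+n}\to\R^n$ is computable, bounded by $L$ and $L$-Lipschitz;
\item an initial state $R_0(z,q_0,w_0)$ and unsafe conditions $U_q(z,u)$;
\item a finite list of edges $e:q\to q'$, each with a guard $G_e(z,u)$ and a reset $R_e(z,w_i,u)$, where $w_i$ is used at the $i$-th jump.
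\end{itemize}
Here $T,\rho,L$ are positive integers. The initial states and resets are polynomial maps. Guards and unsafe conditions are Boolean combinations of polynomial equations and inequalities. All coefficients are rational.
\end{definition}

Parameters occurring in the ODEs are stored in variables with derivative zero, and discrete random parameters are stored in the mode. The resets may ignore $w_1,\dots,w_k$, and they may keep or reset the clock. As in \cite{SZ}, an unbounded distribution can be truncated to a box of probability at least $1-\epsilon$, which changes all probabilities by at most $\epsilon$.

An {\em execution} starts in mode $q_0$ at the initial state. Suppose it enters mode $q$ at $u_i=(s_i,x_i)$ after $i$ jumps. Its $i$-th {\em arc} is $\gamma_i(t)=\varphi_q(u_i,t)$, the whole ODE solution through $u_i$, parametrised by the clock. For each edge leaving $q$ put
\[
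\tau_e=\inf\{t\in[s_i,T]: G_e(z,\gamma_i(t))\}.
\]
If no $\tau_e$ is finite, the exit time is $T$ and the execution ends. Otherwise the exit time is $\tau=\min_e\tau_e$, the first edge in the list attaining it is taken, and $u_{i+1}=R_e(z,w_{i+1},\gamma_i(\tau))$. Thus jumps are urgent. Executions are cut off at the exit time of arc $k$, and we assume that all entry states $u_i$ lie in $X$.

\begin{definition}
An execution is {\em unsafe} if some arc satisfies the unsafe condition of its mode between its entry and exit times, both included. The {\em reachability probability} $\Pi(z)$ is the probability that the execution with nondeterministic parameter $z$ is unsafe.
\end{definition}
Reachability after exactly $k$ jumps is covered by counting jumps in the mode.

Fix a nonempty set of {\em monitored} coordinates of $x$, and call the others {\em hidden}. Write $\bar u\in\R^N$ for the clock together with the monitored coordinates. We require that $G_e$, $U_q$ and $\bar R_e$ depend on $u$ only through $\bar u$. Monitoring all coordinates is always allowed.

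Let $\cP_k$ consist of $t-T$ and all polynomials in the guards and unsafe conditions. For $i<k$ let
\begin{equation}\label{eq:pull}
\cP_i=\cP_k\cup\{p\circ\bar R_e(z,w_{i+1},\cdot): p\in\cP_{i+1},\ e\text{ an edge}\}.
\end{equation}
For fixed $(z,w)$ these are polynomials on $\R^N$. We denote their sign vector by $\sigma_i$. The {\em switching surface} $V_i$ is the union of the zero sets of those that do not vanish identically. Observe that $V_i$ depends only on $z,w_{i+1},\dots,w_k$, whereas $\gamma_i$ depends only on $z,q_0,w_0,\dots,w_i$.

\begin{definition}\label{def:diffuse}
For a Borel set $Y\subseteq\R^N$ let
\[
\mu_{z,i}(Y)=\mathbb{E}\int_{s_i}^{T+1}\mathbf{1}_Y(\bar\gamma_i(t))\,dt,
\]
where executions without an $i$-th arc contribute $0$. For $M\ge1$, let $\kappa_M(a)$ be the supremum of $\mu_{z,i}(Y)$ over all $z$, all $i\le k$, all values of $w_{i+1},\dots,w_k$, and all $Y$ of volume at most $a$ lying within distance $1/M$ of $V_i$. The system is
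\begin{itemize}
\item {\em diffuse} if $\liminf_{a\to0}\kappa_M(a)/\sqrt a=0$ for some $M$;
\item {\em $(M,\alpha)$-diffuse}, for $\alpha\in(1/2,1]$, if $\kappa_M(a)\le Ma^\alpha$ for all $a$ and the density of $w$ is at most $M$.
\end{itemize}
\end{definition}

For example, by the Cauchy--Schwarz inequality, a system without nondeterminism is diffuse if the measures $\mu_{z,i}$ have square-integrable densities. The next proposition gives more concrete criteria. (Proofs are collected in Appendices~\ref{app:proofs} and~\ref{app:models}.)

The {\em size} of a system is the length of its description, with $n,d,k,L,T$ and all degrees in unary. A quantity is {\em exponential} if it is at most $2^{\mathrm{poly}(\text{size})}$.

\begin{proposition}\label{prop:criteria}
Let the density of $w$ be at most $M_0$. In each case below, assumed for all $z$, the system is $(M,1)$-diffuse with $\log M$ polynomial in the size and $\log M_0$.
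\begin{itemize}
\item[(a)] The ODEs of the hidden variables do not involve the monitored coordinates of $x$. In every entry state, the latter have a density at most $M_0$ conditionally on the mode, the clock and the hidden variables.
\item[(b)] The hidden variables are stored parameters, the $f_q$ are $C^1$, the resets ignore $w$, and the initial state satisfies the density condition in (a). For all values of the stored parameters, each edge $e:q\to q'$ is taken only on a closed subset $\Gamma_e$ of a $C^1$ hypersurface in $\R^N$. On the clock interval $[0,T]$, each solution of mode $q'$ meets $\bar R_e(v)$ for at most $M_0$ points $v\in\Gamma_e$. Finally, writing $F_q$ for the vector field on $\R^N$,
\begin{align*}
&|\det(F_q(v),\xi_1,\dots,\xi_{N-1})|\\
&\qquad\le M_0\,|\det(F_{q'}(\bar R_e(v)),D\bar R_e\,\xi_1,\dots,D\bar R_e\,\xi_{N-1})|
\end{align*}
for all $v\in\Gamma_e$ and all vectors $\xi_j$ tangent to the hypersurface at $v$.
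\item[(c)] We have $k=0$ and one monitored coordinate $y$. At each time, $y$ is a monotone function of the first coordinate of $w_0$, with derivative at least $1/M_0$ in modulus whenever $(t,y)$ is within $1/M_0$ of $V_0$.
\end{itemize}
\end{proposition}
Case (a) covers fresh additive noise at each entry. Case (b) covers noiseless jumps, and case (c) allows a single initial state.

\section{Validated Simulation Procedure}

We now describe a test which guarantees that an approximate execution has the same outcome as the exact one. We then bound the probability that the test fails.

\noindent{\em Notation.} Put $I=[-1,T+1]$ and $X^+=[-\frac12,T]\times[-\rho-1,\rho+1]^n$. Norms are Euclidean.

\begin{definition}
A {\em $\delta$-execution} is defined like an execution, except that the arc with entry state $u=(s,x)$ may be any curve
\[
\gamma(t)=\varphi_q(u,t)+\Big(0,\int_s^t b(\theta)\,d\theta\Big),\qquad t\in I,
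\]
with $b$ continuous and $|b|\le\delta$. It is abandoned if a reset leads outside $X^+$.
\end{definition}
Only the flow is perturbed here. In contrast with $\delta$-weakening \cite{GAC}, guards, resets and unsafe conditions remain exact.

\begin{definition}
A point $v\in V_i$ is {\em regular} if, near $v$, the set $V_i$ is a $C^1$ hypersurface on which $\sigma_i$ is constant. Let $\nu(v)$ be a unit normal there. The $i$-th arc is {\em $\eta$-transversal} if for all $t\in[s_i,T]$ and $v\in V_i$,
\[
|v-\bar\gamma_i(t)|\le\eta\quad\Longrightarrow\quad v\text{ is regular and }|\nu(v)\cdot\bar\gamma_i'(t)|\ge\eta.
\]
An execution or $\delta$-execution is $\eta$-transversal if all its arcs are.
\end{definition}

\begin{lemma}\label{lem:stable}
There is a computable exponential constant $K$ with the following property. Let $0<\eta\le1$ and $\delta\le(\eta/(4K^3))^{k+1}$. Consider the execution and a $\delta$-execution with the same parameters, and suppose that one of them is $\eta$-transversal. Then the $\delta$-execution is not abandoned, both are $\eta/2$-transversal, they take the same edges, and one is unsafe if and only if the other is.
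\end{lemma}

As $z$ varies, $V_i$ may acquire singularities and arbitrarily large curvature. The next lemma confines both to the vicinity of a set of codimension two, whatever the coefficients are.

\begin{lemma}\label{lem:flat}
Fix $z,w,i$ and $r>0$, and let $D$ bound the sum of the degrees in $\cP_i$. There is a set $W\subseteq V_i$ such that:
\begin{itemize}
\item $W$ is a union of at most $D^2+5DN^3$ algebraic sets of dimension at most $N-2$, each defined by polynomials of degree at most $3D$;
\item every $v\in V_i$ with $\dist(v,W)>Nr$ is regular, and
\[
\dist(v+\xi,V_i)\le 2N|\xi|^2/r
\]
for all vectors $\xi$ tangent to $V_i$ at $v$ with $|\xi|\le r$.
\end{itemize}
\end{lemma}

A trajectory that grazes a surface of bounded curvature spends time $h$ in a tube of volume $O(h^2)$. So does a trajectory that meets a set of codimension two. This is the origin of the square root in Definition~\ref{def:diffuse}. Let
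\[
\beta(\eta)=\sup_{z\in Z}\PP(\text{the execution is not $\eta$-transversal}).
\]

\begin{proposition}\label{prop:graze}
There is an exponential constant $C$ such that, for $M\ge1$, $0<r\le1/(CM)$ and $0<h\le r/C$,
\begin{equation}\label{eq:graze}
\beta(h^2)\le(k+1)\left(\frac{\kappa_M(Cr^2)}{r}+\frac{\kappa_M(Ch^2/r)}{h}\right).
\end{equation}
For a diffuse system, $\beta(\eta)\to0$ as $\eta\to0$. For an $(M,\alpha)$-diffuse system,
\begin{equation}\label{eq:rate}
\beta(\eta)\le2(k+1)CM\,\eta^{(2\alpha-1)^2/(4\alpha)}\qquad(0<\eta\le1).
\end{equation}
\end{proposition}

\section{Computing the Reachability Probabilities}

\subsection{Computing certified parameter sets}

Given $\eta$, put $\delta=(\eta/(4K^3))^{k+1}$ and choose rational polynomial maps $\tilde f_q$ with
\begin{equation}\label{eq:approx}
|\tilde f_q(u,t)-f_q(\varphi_q(u,t))|\le\delta\qquad\text{on }X^+\times I.
\end{equation}
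The arcs $\gamma(t)=\big(t,\,x+\int_s^t\tilde f_q(u,\theta)\,d\theta\big)$ define a $\delta$-execution for each parameter value. We call it the {\em polynomial execution}. Let $B^1$ be the set of $(z,q_0,w)$ for which it is $\eta$-transversal and unsafe. Let $B^0$ be the set for which it is $\eta$-transversal and not unsafe. By Lemma~\ref{lem:stable}, the exact execution is unsafe on $B^1$ and safe on $B^0$.

\begin{proposition}\label{prop:sets}
One can compute maps $\tilde f_q$ satisfying (\ref{eq:approx}), quantifier-free semialgebraic descriptions of $B^0$ and $B^1$, and a dyadic grid on the domain of $w$ with the following property. For each $z$ and $q_0$, apart from boxes of total volume at most $\eta$, membership in $B^0$ and membership in $B^1$ are constant on every box.
\end{proposition}

\subsection{Main algorithm}

A {\em cell} $c$ is a pair of an initial mode and a grid box. We compute dyadic weights $0\le\pi_c\le\PP(c)$ with $\sum_c\pi_c\ge1-\eta$, and put
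\begin{equation}\label{eq:bounds}
\underline\Pi(z)=\sum_{\{z\}\times c\,\subseteq B^1}\pi_c,\qquad
\overline\Pi(z)=1-\sum_{\{z\}\times c\,\subseteq B^0}\pi_c.
\end{equation}
These are semialgebraic functions of $z$ with finitely many values. Hence the tests in Algorithm~\ref{alg:main} are decidable sentences over the reals. The domain $Z$ is never discretised, and the algorithm needs no information about $\kappa_M$.

\begin{algorithm}[ht]
input: a hybrid system with jump bound $k$, and $\epsilon\in(0,1]\cap\mathbb{Q}$\;
output: intervals of length $\epsilon$ covering $\{\Pi(z):z\in Z\}$\;
\For{$\eta=1/2,\ 1/4,\ 1/8,\dots$}{
  compute $B^0$, $B^1$ and the grid of Proposition~\ref{prop:sets}\;
  compute the weights $\pi_c$ and the functions (\ref{eq:bounds})\;
  \tcp{an enclosure that is valid for every system}
  report $[\min_Z\underline\Pi,\ \max_Z\overline\Pi]$\;
  \If{$\forall z\in Z:\ \overline\Pi(z)-\underline\Pi(z)\le\epsilon/2$}{
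    $J=\{j\in\mathbb{N}:\exists z\in Z\ \ j\epsilon/2\le\underline\Pi(z)<(j+1)\epsilon/2\}$\;
    \Return the intervals $[j\epsilon/2,\ j\epsilon/2+\epsilon]$ for $j\in J$\;
  }
}
\caption{Enclosing the set of reachability probabilities}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} on a system as in Definition~\ref{def:hs}.
\begin{itemize}
\item[(i)] Every reported interval contains all the reachability probabilities.
\item[(ii)] If the algorithm returns, the returned intervals cover the set of reachability probabilities, and each contains at least one of them.
\item[(iii)] If the system is diffuse, the algorithm returns.
\end{itemize}
In particular, for diffuse systems it computes $\inf_Z\Pi$ and $\sup_Z\Pi$ within $\epsilon$.
\end{theorem}
Without nondeterministic parameters, the list returned consists of one interval.

\begin{theorem}\label{thm:space}
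Fix $\alpha\in(1/2,1]$. Consider $(M,\alpha)$-diffuse systems for which the values of the $f_q$ and the probabilities of boxes can be computed to $m$ bits in space polynomial in $m$, the size and the length of the argument. On these systems, Algorithm~\ref{alg:main} uses work space polynomial in the size, $\log M$ and the bit length of $\epsilon$.

Approximating $\Pi$ within $2^{-m}$, for $m$ in unary, is PSPACE-hard under polynomial-time Turing reductions. This holds already for $(1,1)$-diffuse systems with a fixed polynomial-time ODE, one uniform parameter, no jumps and no nondeterminism.
\end{theorem}

Finally, the threshold in Definition~\ref{def:diffuse} cannot be relaxed.

\begin{theorem}\label{thm:sharp}
For every $c>0$ there is a system with $\kappa_M(a)\le c\sqrt a$ for all $a$ and $M$, whose reachability probability is not a computable real. It has one mode, no jumps and no nondeterminism. It consists of a scalar, polynomial-time computable $C^\infty$ ODE with a fixed initial value and one uniform parameter, and its unsafe region is a half-space.
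\end{theorem}

Consequently, a bound $\kappa_M(a)\le\omega(a)$ for small $a$ guarantees computability {\em if and only if} $\liminf_{a\to0}\omega(a)/\sqrt a=0$.

The system of Theorem~\ref{thm:sharp} belongs to the class of \cite{SZ}, yet no algorithm can take $\epsilon$ as input and enclose its probability in a rational interval of length $\epsilon$. The argument in \cite{SZ} needs the total probability of the undecided boxes to tend to zero. This fails here, because the unsafe executions only touch the unsafe region.

\section{Examples}\label{sec:ex}

\paragraph{\bf A discontinuous probability.}
Let $x$ be constant and uniform on $[0,1]$, let $z\in[1,2]$, and let the unsafe condition be $(z^2-2)(2x-1)>0$. Then $\Pi(\sqrt2)=0$, and $\Pi(z)=1/2$ elsewhere. A rational interval containing $\sqrt2$ has points on both sides of it, so for each $x\ne1/2$ it contains a safe and an unsafe value of $z$. A method that only classifies products of rational boxes as safe or unsafe therefore obtains $[0,1]$ on that interval, however fine the subdivision. The system is diffuse by Proposition~\ref{prop:criteria}(a), so Algorithm~\ref{alg:main} locates the two values $0$ and $1/2$.

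\paragraph{\bf A bouncing ball.}
Let $\dot y=v$ and $\dot v=-9.8$, with the vector field cut off smoothly far from the region of interest. Let the initial $(y,v)$ be uniform on a box in $\{y>0\}$. The guard is $y=0\wedge v<0$. The reset is $v\mapsto-zv$, with $z\in[1/2,1]$ nondeterministic, and it keeps the clock. On the coordinate vectors of the plane $y=0$, the two determinants in Proposition~\ref{prop:criteria}(b) have moduli $|v|$ and $z^2|v|$. Each parabola contains at most one point with $y=0$ and $v\ge0$. So the system is diffuse for every $k$ and every unsafe condition allowed by Definition~\ref{def:hs}.

This includes conditions such as $y<0\vee(t=T\wedge y\ge1)$, which are not robust. The first disjunct never holds, but each of its $\delta$-weakenings holds at every bounce.

\section{Conclusions and Future Work}

For hybrid systems with computable Lipschitz ODEs, urgent jumps and polynomial discrete data, diffuseness makes the whole set of bounded reachability probabilities computable to any precision. No weaker bound on $\kappa_M$ does so. Our algorithm applies quantifier elimination to large formulae and has not been implemented. It would be useful to check transversality by interval methods and reserve symbolic computation for the nondeterministic parameters. Non-urgent jumps, and nondeterministic choices made during an execution, are not covered and remain to be studied.

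\newpage
\appendix
\section*{Appendix}

\section{Proofs}\label{app:proofs}

We use two results from real algebraic geometry, stated in Appendix~\ref{app:tools}.

All events below are measurable. Indeed, semialgebraic sets are $\sigma$-compact, and so are their continuous preimages in Euclidean space and the projections of these preimages. Hence the times $\tau_e$ are Borel functions of the entry state, and by induction the entry states are Borel functions of the parameters. Being unsafe, and failing to be $\eta$-transversal, are described by projections of the same kind. Here we use that regularity is a semialgebraic condition, as shown in the proof of Proposition~\ref{prop:sets}.

\begin{proof}[Proposition~\ref{prop:criteria}]
By Fubini's theorem it suffices to bound, for each clock value, the density of the monitored coordinates of $x$ near $V_i$. Put $A=\exp(nL(T+1))$. By Gronwall's inequality, the flow of an $L$-Lipschitz ODE in at most $n$ variables distorts volume by a factor at most $A$ over a time at most $T+1$.

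(a) Condition on the mode, the entry clock and the hidden entry values. The hidden variables become fixed functions of time, and the monitored ones solve an $L$-Lipschitz ODE. Their density is therefore at most $AM_0$.

(b) Condition on the stored parameters. Let $\lambda_q:\R^N\to\R^{N-1}$ send a state to the position, at clock $0$, of the solution of mode $q$ through it. The derivative of $\lambda_q$ annihilates $F_q$. So for clocks in $[0,T]$, the quantity $|\det(D\lambda_q\xi_1,\dots,D\lambda_q\xi_{N-1})|$ is within a factor $A$ of $|\det(F_q,\xi_1,\dots,\xi_{N-1})|$.

Let $y_i=\lambda_{q_i}(\bar u_i)$, where $q_i$ is the mode of arc $i$. Let $m_i$ bound the density of $y_i$ on the event that this arc exists. We may take $m_0=AM_0$. For a Borel set $E$ and an edge $e:q\to q'$, let $\Gamma$ consist of those $v\in\Gamma_e$ for which $v$ and $\bar R_e(v)$ have clocks in $[0,T]$ and $\lambda_{q'}(\bar R_e(v))\in E$. The area formula, with Jacobians taken along the hypersurface, gives
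\[
\vol\lambda_q(\Gamma)\le\int_\Gamma \mathrm{Jac}\,\lambda_q\le A^2M_0\int_\Gamma \mathrm{Jac}(\lambda_{q'}\circ\bar R_e)\le A^2M_0^2\vol E.
\]
If arc $i$ exits through $e$ and $y_{i+1}\in E$, then $y_i\in\lambda_q(\Gamma)$. So we may take $m_{i+1}$ to be $A^2M_0^2m_i$ times the number of edges. At any clock value in $[0,T+1]$, the density on arc $i$ is then at most $|Q|Am_i$.

(c) Fix $t$ and a Borel set $E$ such that $\{t\}\times E$ is within $1/M_0$ of $V_0$. Fix also $q_0$ and the other coordinates of $w_0$. By a change of variables, the values of the first coordinate with $y(t)\in E$ have measure at most $M_0\vol E$. So $\PP(y(t)\in E)\le M_0^2\vol E$.
\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:stable}]
Let $\delta\le\ell\le1$, and let $u(\lambda)=(s(\lambda),x(\lambda))$, $\lambda\in[0,1]$, be an $\ell$-Lipschitz path in $X^+$. For continuous $b$ with $|b|\le\delta$, consider the curves
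\begin{equation}\label{eq:homotopy}
\gamma^\lambda(t)=\varphi_q(u(\lambda),t)+\lambda\Big(0,\int_{s(\lambda)}^t b(\theta)\,d\theta\Big),\qquad t\in I.
\end{equation}
By Gronwall's inequality we can compute an exponential integer $K\ge1$, independent of these choices, such that:
\begin{itemize}
\item the position $\gamma^\lambda(t)$ and the velocity $\partial_t\gamma^\lambda(t)$ are $K\ell$-Lipschitz in $\lambda$;
\item $|\partial_t\gamma^\lambda|\le K$, and the velocities at times at most $\ell$ apart differ by at most $K\ell$;
\item all resets are $K$-Lipschitz in $u$ on a box containing all such curves.
\end{itemize}

Put $\ell_i=\delta(3K^3/\eta)^i$, so that $\ell_i\le\eta/(4K^3)$ for $i\le k$. Our induction hypothesis is that both executions make $i$ jumps along the same edges, and that the resulting states are joined by an $\ell_i$-Lipschitz path $u(\lambda)$ along which $\sigma_i$ is constant. For $i=0$ we take the constant path.

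Assume the hypothesis for $i$, and write $\ell=\ell_i$. The path stays within $1/4$ of the exact entry state $u(0)\in X$, and the sign of $t-T$ is constant along it. So it lies in $X^+$, and the $\delta$-execution is not abandoned at this jump. Form (\ref{eq:homotopy}) with the function $b$ of its $i$-th arc. Then $\gamma^0$ and $\gamma^1$ are the two $i$-th arcs.

{\em Transversality.} Let $\gamma^{\lambda_0}$ be the $\eta$-transversal one. For $t\in[s(\lambda),T]$ put $t^*=\max(t,s(\lambda_0))$. Then $|t-t^*|\le\ell$. The position and velocity of $\gamma^\lambda$ at $t$ thus differ from those of $\gamma^{\lambda_0}$ at $t^*$ by at most $2K\ell\le\eta/2$. Hence every $\gamma^\lambda$ is $\eta/2$-transversal.

{\em Crossing times.} Let
\[
\Omega=\{(\lambda,t):s(\lambda)\le t\le T\},\qquad S=\{(\lambda,t)\in[0,1]\times I:\bar\gamma^\lambda(t)\in V_i\}.
\]
Take a point of $S\cap\Omega$, with image $v\in V_i$. Since $v$ is regular, $V_i$ has a local $C^1$ equation $g=0$ with $|\nabla g(v)|=1$. The $t$-derivative of $g(\bar\gamma^\lambda(t))$ is continuous in $(\lambda,t)$ and has modulus at least $\eta/2$ at our point. So $S$ is locally the graph of a continuous function of $\lambda$. By the mean value theorem, its difference quotients at that point have upper limit at most $2K\ell/\eta$ in modulus.

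The upper edge $t=T$ of $\Omega$ lies in $S$. Since $\sigma_i$ is constant along the path, the lower edge $t=s(\lambda)$ either lies in $S$ or avoids it. For the same reason it either equals the upper edge or avoids it. Therefore the local graph through a point of $S\cap\Omega$ stays in $\Omega$ near that point. The projection of the compact set $S\cap\Omega$ to $[0,1]$ is thus a local homeomorphism, hence a finite covering. It follows that $S\cap\Omega$ consists of the graphs of $(2K\ell/\eta)$-Lipschitz functions $t_1<\dots<t_m\equiv T$ on $[0,1]$.

{\em Discrete behaviour.} The sign vector $\sigma_i(\bar\gamma^\lambda(t))$ is constant on the lower edge by hypothesis, and on each graph by regularity. It is also constant on each open band between these curves, because the band is connected and avoids $S$. The signs determine all guards and unsafe conditions. So each $\tau_e$, as a function of $\lambda$, is identically infinite or is one of $s,t_1,\dots,t_m$. The order of these functions does not depend on $\lambda$. Hence the selected edge, if any, is the same for all $\lambda$, and the exit time is one fixed function $\tau$ from this list. Whether the unsafe condition is met on $[s(\lambda),\tau(\lambda)]$ is also independent of $\lambda$.

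{\em The next entry.} If no edge is selected or $i=k$, both executions end. Otherwise, the path $\lambda\mapsto\gamma^\lambda(\tau(\lambda))$ has constant $\sigma_i$, and its Lipschitz constant is at most $K\ell+2K^2\ell/\eta\le3K^2\ell/\eta$. Its image under the reset is $\ell_{i+1}$-Lipschitz, and has constant $\sigma_{i+1}$ by (\ref{eq:pull}). This completes the induction.
\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:flat}]
List the irreducible real factors of the nonzero members of $\cP_i$, up to scalars. There are at most $D$ of them. For such a factor $g$, write $g_a,g_{ab}$ for its partial derivatives. Where $g_j\ne0$, the equation $g=0$ locally expresses coordinate $j$ as a function $\psi$ of the others, and for $a,b\ne j$,
\begin{gather*}
\psi_a=-g_a/g_j,\qquad \psi_{ab}=H_{jab}/g_j^3,\\
H_{jab}=-g_{ab}g_j^2+(g_{aj}g_b+g_{bj}g_a)g_j-g_{jj}g_ag_b.
\end{gather*}
The {\em tests} of $g$ are the polynomials
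\[
g_j,\qquad g_a\pm g_j,\qquad rH_{jab}\pm3g_j^3,
\]
for all $j$ and all $a,b\ne j$. There are at most $5N^3$ of them, of degree at most $3D$.

Let $W$ be the union of the sets $\{g=p=0\}$, where $g$ is a factor and $p$ is either another factor or a test of $g$ not divisible by $g$. In each case $g$ and $p$ are coprime, so the set has dimension at most $N-2$. This proves the first assertion. A test divisible by $g$ vanishes throughout $\{g=0\}$. Consequently, {\em every test of $g$ has constant sign along any path in $\{g=0\}\setminus W$}.

Let $v\in V_i$ with $\dist(v,W)>Nr$. Exactly one factor $g$ vanishes at $v$. A partial derivative of $g$ that is not the zero polynomial has smaller degree than $g$, so it has no zero on $\{g=0\}\setminus W$. Hence $\nabla g(v)\ne0$. Each member of $\cP_i$ is either divisible by $g$ or nonzero at $v$. Thus $v$ is regular.

Choose $j$ maximising $|g_j(v)|$, so that $|\psi_a|\le1$ at $v$. Let $\xi'$ be a vector in the other $N-1$ coordinates, with $|\xi'|\le r$. Lift the straight motion with velocity $\xi'$ to a path $c(\theta)$ in $\{g=0\}$ with $c(0)=v$. While $c$ avoids $W$, the tests give $|\psi_a|\le1$ along it, and so $|c'|\le\sqrt N\,r$. For $\theta\le1$ the path therefore stays in the closed ball of radius $Nr$ about $v$. This ball avoids $W$, and $g_j\ne0$ at the zeros of $g$ in it. So the lift exists on all of $[0,1]$.

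Suppose that $\psi_{ab}\ge3/r$ or $\psi_{ab}\le-3/r$ at $v$. By the tests, the same inequality holds along the lift for which $\xi'$ is $r$ times the $b$-th coordinate vector. Then $\psi_a$ changes by at least $3$, contradicting $|\psi_a|\le1$. Hence $|\psi_{ab}|<3/r$ at $v$ and, by the tests again, along every lift.

Finally, let $\xi$ be tangent at $v$ with $|\xi|\le r$, and obtain $\xi'$ by dropping coordinate $j$. Then $c'(0)=\xi$ and $|c''|\le3N|\xi|^2/r$. Taylor's formula gives $|c(1)-v-\xi|\le2N|\xi|^2/r$.
\qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:graze}]
Fix $z$ and $i$, and condition on $w_{i+1},\dots,w_k$. This fixes $V_i$ and, by independence, does not change the law of $\gamma=\bar\gamma_i$. Put $\Lambda=(1+L)^2$. Then $|\gamma'|\le\Lambda$ and $\gamma'$ is $\Lambda$-Lipschitz. On $[s_i,T+1]$, all such curves lie in a fixed ball of exponential radius.

Take $W$ from Lemma~\ref{lem:flat}; by (\ref{eq:pull}), we can take $D$ exponential. Inside the ball define
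\[
Y_1=\{\dist(\cdot,W)\le(N+1+\Lambda)r\},\qquad
Y_2=\{\dist(\cdot,V_i)\le5N\Lambda^2h^2/r\}.
\]
If $C\ge5N\Lambda$, both radii are at most $1/M$. By (\ref{eq:tube}), an exponential $C$ can be chosen so that also $\vol Y_1\le Cr^2$ and $\vol Y_2\le Ch^2/r$.

Suppose that $h^2$-transversality fails at $t\in[s_i,T]$ and $v\in V_i$. In particular $|v-\gamma(t)|\le h^2\le r$. There are two cases.
\begin{itemize}
\item If $\dist(v,W)\le Nr$, then $\gamma$ stays in $Y_1$ throughout $[t,t+r]$.
\item Otherwise $v$ is regular, so its normal $\nu$ satisfies $|\nu\cdot\gamma'(t)|<h^2$. For $0\le\theta\le h$, the vector $\xi=\theta\big(\gamma'(t)-(\nu\cdot\gamma'(t))\nu\big)$ is tangent at $v$, and $|\xi|\le\Lambda h\le r$. Thus
\begin{align*}
\dist(\gamma(t+\theta),V_i)&\le|\gamma(t+\theta)-v-\xi|+\dist(v+\xi,V_i)\\
&\le \Lambda h^2/2+h^2+h^3+2N\Lambda^2h^2/r\le5N\Lambda^2h^2/r.
\end{align*}
So $\gamma$ stays in $Y_2$ throughout $[t,t+h]$.
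\end{itemize}
By Markov's inequality, the two cases have probability at most $\kappa_M(Cr^2)/r$ and $\kappa_M(Ch^2/r)/h$ respectively. Removing the conditioning and summing over $i$ gives (\ref{eq:graze}).

Put $a_1=Cr^2$ and $a_2=Ch^2/r$. The two terms in (\ref{eq:graze}) equal
\[
\sqrt C\;\frac{\kappa_M(a_1)}{\sqrt{a_1}}\qquad\text{and}\qquad\sqrt{C/r}\;\frac{\kappa_M(a_2)}{\sqrt{a_2}}.
\]
For a diffuse system we can make the first arbitrarily small by the choice of $r$, and then the second by the choice of $h$. Since $\beta$ is nondecreasing, $\beta(\eta)\to0$.

For (\ref{eq:rate}), put $b=2\alpha-1\in(0,1]$ and define $h,r$ by $h^2=\eta$ and $h=r^{1+1/b}$. Then $r^b=\eta^{b^2/(4\alpha)}$. If $r>1/(CM)$, the right side of (\ref{eq:rate}) exceeds $1$. Otherwise $h\le r^2\le r/C$, and the two terms in (\ref{eq:graze}) are at most $CMr^b$ and $CMh^b/r=CMr^b$.
\qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:sets}]
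The map $(u,t)\mapsto f_q(\varphi_q(u,t))$ has a computable exponential Lipschitz constant on $X^+\times I$. Rescale this box to the unit cube, and let $L'$ be the resulting constant. The Bernstein polynomial of degree $m$ in each variable has error at most $L'\sqrt{(n+2)/m}$. Choose $m$ to make this at most $\delta/2$, and compute the values at the nodes within $\delta/2$ by Euler's method. This gives $\tilde f_q$.

Next we express regularity. The conditions $v\in V_i$ and $\sigma_i(v)=\sigma_i(v')$ are quantifier-free in $(z,w,v,v')$, since a polynomial vanishes identically exactly when its coefficients do. For $v\in V_i$ and a unit vector $\nu$, let $\mathrm{Flat}(v,\nu)$ state that for every $\zeta>0$ there is $r>0$ such that:
\begin{itemize}
\item $|\nu\cdot(v'-v'')|\le\zeta|v'-v''|$ for all $v',v''\in V_i$ within $3r$ of $v$;
\item for each $y$ within $r$ of $v$, there is $\theta\in[-2r,2r]$ with $y+\theta\nu\in V_i$.
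\end{itemize}
This says that, near $v$, the set $V_i$ is the graph over $\nu^\perp$ of a Lipschitz function with strict derivative $0$ at $v$. If $\mathrm{Flat}(v',\nu')$ holds at a nearby point of the graph, then $\nu'\cdot\nu\ne0$ by the Lipschitz property, and the function is strictly differentiable there too. A function that is strictly differentiable throughout an open set is $C^1$. Hence $v$ is regular with normal $\nu$ if and only if $\mathrm{Flat}(v,\nu)$ holds and all $v'\in V_i$ in some ball about $v$ satisfy
\[
\sigma_i(v')=\sigma_i(v)\ \wedge\ \exists\nu'\ \mathrm{Flat}(v',\nu').
\]

Now fix $q_0$ and a sequence of at most $k$ edges, and quantify existentially over the entry states and exit times. The arcs are polynomial. So the rules defining an execution, being unsafe or safe, and $\eta$-transversality are all first-order conditions. They form a Boolean combination of polynomially many formulae, each with $O(n)$ quantified variables in a bounded number of blocks. The prenex form thus has polynomially many variables and a number of blocks bounded by an absolute constant. Eliminating quantifiers and taking the union over edge sequences gives $B^0$ and $B^1$.

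Let $\Delta$ be the sum of the degrees in these descriptions. For given $z$, multiply those of their polynomials that are not identically zero in $w$. On a box that avoids the zero set of this product, all signs are constant. The remaining boxes lie within one box diameter of that zero set. By (\ref{eq:tube}), their total volume is at most $\eta$ once the mesh is $2^{-j}$, for a computable $j$ that is polynomial in $(k+1)d$, $\log\Delta$ and $\log(1/\eta)$ and independent of $z$.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
Distinct cells overlap in null sets. So Lemma~\ref{lem:stable} gives $\underline\Pi(z)\le\Pi(z)\le\overline\Pi(z)$ for every $z$, which proves (i).

Suppose the stopping test holds and $j\epsilon/2\le\underline\Pi(z)<(j+1)\epsilon/2$. Then $\Pi(z)\in[j\epsilon/2,j\epsilon/2+\epsilon]$. Every $z$ has such a $j\in J$, and every $j\in J$ has such a $z$. This proves (ii).

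For (iii), fix $z$ and consider a cell that occurs in neither sum in (\ref{eq:bounds}). Either its box is one of the exceptions in Proposition~\ref{prop:sets}, or the polynomial execution is nowhere $\eta$-transversal on it. In the second case, Lemma~\ref{lem:stable} applied with $2\eta$ shows that the exact execution is nowhere $2\eta$-transversal on it. The weights lose at most $\eta$ in total. Therefore
\begin{equation}\label{eq:gap}
\overline\Pi(z)-\underline\Pi(z)\le\eta+\sup_{\vol E\le\eta}\PP(w\in E)+\beta(2\eta).
\end{equation}
The right side does not depend on $z$. Its second term tends to $0$ because $w$ has a density, and its third by Proposition~\ref{prop:graze}. So the stopping test eventually holds.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:space}, upper bound]
The second term in (\ref{eq:gap}) is at most $M\eta$. By (\ref{eq:rate}), the algorithm stops in a round for which $\log(1/\eta)$ is polynomial in the size, $\log M$ and $\log(1/\epsilon)$. It remains to bound the space used by one round. In this proof, ``polynomial'' and ``exponential'' refer to the sum of the size, $\log(1/\eta)$ and the bit length of $\epsilon$.

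A round is a composition of polynomially many stages, with inputs and outputs of exponential length. We never store these, but recompute their bits on demand. So it suffices that each stage uses polynomial work space.

Euler's method takes exponentially many steps on numbers with polynomially many bits, and stores only the current one \cite{Ko}. The Bernstein polynomials, their integrals and the families (\ref{eq:pull}) have exponential degree, length and coefficient size. They are obtained by iterated sums and products, which need space polylogarithmic in the length of the data.

The formulae for $B^0$ and $B^1$, and then those for $\{z\}\times c\subseteq B^0$ and $\{z\}\times c\subseteq B^1$, satisfy the conditions of Appendix~\ref{app:tools}. There are exponentially many edge sequences and cells, and we treat them one at a time. Polynomially many bits suffice for each weight $\pi_c$.

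Each remaining test has one block of quantifiers, over $z$, and involves exponentially many polynomials. Its Boolean part adds the weights selected by their signs and compares the sums with rationals, which takes polynomial space. So Appendix~\ref{app:tools} applies again. The reported extrema are found by binary search with such tests, and $J$ is enumerated directly to the output.
\qed
\end{proof}

\section{Models}\label{app:models}

We construct here the systems that prove the two lower bounds.

\subsection{A noncomputable probability (Theorem~\ref{thm:sharp})}

Let $\chi(x)=\exp(-1/(x(1-x)))$ on $(0,1)$, and $\chi=0$ elsewhere. Let $H\subseteq\{1,2,\dots\}$ be the halting set, and for $j\in H$ let $n_j$ be the running time of machine $j$. Define
\[
g(x)=c_0\sum_{j\in H}2^{-n_j-j^2}\,\chi\big(4^j(x-1)-1\big).
\]
The $j$-th term is positive exactly on $(1+4^{-j},1+2\cdot4^{-j})$, and these intervals are disjoint. Since $\sum_j2^{-j^2}4^{jm}$ converges for every $m$, the function $g\ge0$ is $C^\infty$. Choose a rational $c_0\in(0,1]$ with $|g'|,|g''|\le1$. To evaluate $g$ within $O(2^{-m})$, it is enough to run the first $m$ machines for $m$ steps. So $g$ is computable in polynomial time.

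Let the hidden parameter $x$ be uniform on $[1,2]$, let $T=2$, and let $A$ be a positive integer. The monitored variable satisfies
\[
y(0)=A,\qquad \dot y=2A\big(t\,g(x)-x(1-tx)\big).
\]
To make the right side bounded and globally Lipschitz, multiply it by a smooth, polynomial-time, compactly supported function of $(t,x)$ that equals $1$ on $[-1,3]\times[1,2]$. On this rectangle,
\[
y(t)=A\big((1-tx)^2+t^2g(x)\big).
\]
The unsafe condition is $y\le0$. It is met if and only if $g(x)=0$, namely at $t=1/x$. Hence
\[
\Pi=1-\sum_{j\in H}4^{-j}.
\]
The sum has only the digits $0$ and $1$ in base $4$. Approximations of $\Pi$ would therefore decide $H$, so $\Pi$ is not computable.

It remains to bound $\kappa_M$. Let $Y\subseteq\R^2$ have area at most $a$, and let $a_t$ be the length of its section at clock $t$.

For $t\in[1/4,3]$ we have $\partial_x^2y=At^2(2+g'')\ge A/16$. The set where $|\partial_xy|\le\theta$ is then an interval of length at most $32\theta/A$, and $y$ is monotone in $x$ on each side of it. Thus
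\[
\PP((t,y(t))\in Y)\le\inf_{\theta>0}\left(\frac{32\theta}{A}+\frac{2a_t}{\theta}\right)=16\sqrt{a_t/A}.
\]
By the Cauchy--Schwarz inequality, these clock values contribute at most $28\sqrt{a/A}$ to the expected time in $Y$.

For $t\in(0,1/4]$ we have $|\partial_xy|=At\,|2(1-tx)-tg'(x)|\ge At/2$. So the same probability is at most $\min(1,2a_t/(At))$. Splitting the integral at $t=\sqrt{a/A}$ shows that these clock values contribute at most $3\sqrt{a/A}$.

Altogether $\kappa_M(a)\le31\sqrt{a/A}$, and it suffices to take $A\ge(31/c)^2$.
\qed

The same function explains why Definition~\ref{def:hs} does not allow arbitrary computable conditions. With $x$ monitored, constant and uniform on $[1,2]$, the occupation density is bounded, but the unsafe condition $g(x)\le0$ has noncomputable probability.

\subsection{A PSPACE-hard family (Theorem~\ref{thm:space}, lower bound)}

By \cite{KORZ}, there is a polynomial-time computable $C^1$ function $g:[0,1]\times[-1,1]\to\R$ such that $h(0)=0$, $h'(t)=g(t,h(t))$ has a PSPACE-hard solution $h:[0,1]\to[-1,1]$. As $h$ is Lipschitz, every PSPACE language reduces in polynomial time to evaluating $h$ at rational points within $2^{-m}$, for $m$ in unary.

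Extend $g$ to $\R^2$ by clamping its arguments, which keeps it bounded and Lipschitz. Take $T=1$, $x$ hidden, $y$ monitored and $w_0$ uniform on $[0,1]$, with
\[
x(0)=0,\qquad y(0)=4w_0-2,\qquad \dot x=\dot y=g(t,x).
\]
At every time $y$ is uniform on an interval of length $4$, so the system is $(1,1)$-diffuse. For rational $t_0\in[0,1]$, the unsafe condition $t=t_0\wedge y\ge0$ has probability $(2+h(t_0))/4$. Approximating this probability within $2^{-m-2}$ gives $h(t_0)$ within $2^{-m}$.
\qed

\section{Tools from real algebraic geometry}\label{app:tools}

\paragraph{Volumes of tubes {\rm\cite[Theorem 1.1]{BL}}.}
Let $A\subseteq\R^m$ be the common zero set of finitely many real polynomials of degree at most $\Delta$, and suppose $\dim A\le m-c$. For every ball $B$ of radius $R$ and every $r>0$,
\begin{equation}\label{eq:tube}
\frac{\vol\{y\in B:\dist(y,A)\le r\}}{\vol B}\le4\left(\frac{4m\Delta r}{R}\right)^{c}\left(1+\frac{(4\Delta+1)r}{R}\right)^{m-c}.
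\end{equation}
The bound does not depend on the coefficients, and $A$ may be singular.

\paragraph{Quantifier elimination {\rm\cite[Part I, Theorems 1.1 and 1.2]{Ren}}.}
Consider prenex formulae over the reals with a fixed number of quantifier blocks. Suppose there are $v$ variables and $s$ integer polynomials, of degree at most $\Delta\ge2$ and coefficient length at most $b\ge2$. Then quantifiers can be eliminated, and sentences decided, in parallel bit time $(\log b)(v\log(s\Delta))^{O(1)}$, plus the parallel time needed to evaluate the Boolean part of the formula. The length of the output and its degrees are at most $b\,(s\Delta)^{v^{O(1)}}$.

Parallel time and sequential space are polynomially related \cite{Bor}. So if $v$ is polynomial, $s,\Delta,b$ are exponential, and the Boolean part can be evaluated in polynomial space, then elimination and decision take polynomial work space and give output of exponential length.

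\end{document}
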